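# Scaling Dimension, Order Dimension and Breadth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interordinal scaling dimension of a formal context is the least number of numerical columns from which its extents can be derived. We determine how large it can be when the concept lattice is simple. For contexts with $n$ objects and order dimension $d\ge4$ the maximum is $\Theta(n^{\lfloor d/2\rfloor-1})$, and for breadth $b\ge 3$ it is $\Theta(n^{\lfloor b/2\rfloor})$. One family of examples attains both rates. The second rate rests on a general fact: a closure system of breadth $b$ on $n$ points has $O(n^{\lfloor b/2\rfloor})$ half-spaces, which halves the Sauer–Shelah exponent. We also find all triples of order dimension, ordinal scaling dimension and interordinal scaling dimension that occur.

**Keywords:** Formal Concept Analysis, Conceptual Scaling, Scaling Dimension, Order Dimension, Contranominal Scale, Half-Space

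## 1 Introduction

Interordinal scaling turns a numerical table into a formal context by comparing each entry with thresholds. Ganter, Hanika and Hirth [7] asked how few columns suffice to obtain the extents of a given context in this way. They call this number the *interordinal scaling dimension* (ISD). With one-sided comparisons one obtains the *ordinal scaling dimension* (OSD). Writing $\dim$ for the order dimension of the concept lattice, they proved

$$\dim\le \mathrm{OSD},\qquad \tfrac12\,\mathrm{OSD}\le \mathrm{ISD}\le \mathrm{OSD},\tag{1}$$

and left further relations to other notions of dimension as an open direction.

By (1), a table with few columns has a concept lattice of small order dimension. We study the converse: does a simple concept lattice guarantee a narrow table? It does up to order dimension three. From order dimension four on, the inequalities (1) are the only relations between the three numbers (Theorem 3). Any further bound must involve another parameter. We find the best possible ones, up to constant factors, in terms of the number of objects (Theorems 1 and 2).

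The closest earlier result is due to Knauer and Trotter [9]. They showed that the convex dimension of a convex geometry, which is its OSD, is at most two in order dimension two and unbounded in order dimension three. Our examples, like theirs, use a level of a product of chains. For breadth, Albano and Chornomaz [1] proved the sharp bound $\sum_{j\le b}\binom nj$ on the number of all extents. Chepoi [4, Theorem 16] derived from Sauer's lemma that Radon number $\rho$ allows $O(n^\rho)$ half-spaces. Theorem 2 gives the exact exponent for half-spaces in terms of breadth. Its proof uses a partition theorem of Atminas [2].

## 2 Contexts derived by interordinal scaling

We use the terminology of [8]. Formal contexts are finite, have at least two objects, and have no two objects with the same intent. Many-valued contexts are complete. The object set is $G$, and $[m]=\{1,\dots,m\}$. "Irreducible" means meet-irreducible.

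### 2.1 Half-spaces and ladders

A **half-space** is an extent whose complement is an extent. A **ladder** is a chain of half-spaces other than $\emptyset$ and $G$, together with their complements.

The nontrivial threshold sets of an interordinally scaled column form a ladder, and every ladder arises from a column. Thus the ISD is defined exactly when all irreducible extents are half-spaces. We call such contexts **measurable**. In a measurable context $\emptyset$ is the intersection of two nonempty half-spaces, so it is not irreducible. We use two results of [7]:

- The OSD is the width of the ordered set of irreducible extents.
- The ISD of a measurable context is the least number of ladders covering its irreducible extents.

### 2.2 Order dimension and breadth

A **list** is a sequence of distinct objects. A **prefix** is the set of entries of an initial part of a list, possibly empty. The next lemma is a form of the known equality of order dimension and Ferrers dimension [8].

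**Lemma 1.** *A context has order dimension at most $d$ if and only if there are $d$ lists such that the complement of every extent is a union of prefixes. It suffices to check this for attribute extents.*

*Proof.* Let $(\varphi_1,\dots,\varphi_d)$ be an order embedding of the extents into a product of chains. For list $i$, sort the objects by decreasing $\varphi_i(g'')$. An object $g$ lies outside an extent $E$ iff $\varphi_i(g'')>\varphi_i(E)$ for some $i$. For each $i$ this condition defines a prefix.

Conversely, assign to $E$ the lengths of the $d$ longest prefixes disjoint from $E$. These prefixes have union $G\setminus E$, so the assignment is an order-reversing embedding into $\mathbb N^d$.

The last claim holds because extents are intersections of attribute extents. ∎

A set $S\subseteq G$ is **independent** if for every $x\in S$ some extent $E$ satisfies $E\cap S=S\setminus\{x\}$. One may take $E$ to be an attribute extent. The **breadth** is the largest size of an independent set, that is, of a contranominal subcontext. It is at most the order dimension, since in Lemma 1 different elements of $S$ need different lists. In abstract convexity it is also known as the strong Helly number [5].

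## 3 Growth of the scaling dimension

Let $D_d(n)$ be the largest ISD of a measurable context with at most $n$ objects and order dimension at most $d$. Define $B_b(n)$ in the same way for breadth at most $b$. By (1), the growth rates below also hold for the OSD of measurable contexts.

### 3.1 Balanced contexts

**Definition 1 (Balanced Context).** Let $r\ge2$, let $\ell\ge2$ be even, and let $G=[r]\times[\ell]$. We call the sets $\{i\}\times[\ell]$ **rows**. For $a\in\{0,\dots,\ell\}^r$ put
$$A_a=\{(i,j)\in G\mid j\le a_i\}.$$
The attribute extents of $\mathbb B_{r,\ell}$ are the sets $A_a$ with $a_1+\dots+a_r=r\ell/2$ and their complements.

Different objects have different intents. Within a row this holds because $a_i$ can take every value. For rows $i\neq i'$, take $a_i=\ell$, $a_{i'}=0$ and all other entries $\ell/2$.

**Proposition 1.** *The context $\mathbb B_{r,\ell}$ is measurable. Its order dimension is at most $2r$, its breadth is at most $\max\{2r-2,\,r+1\}$, and*
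$$\mathrm{ISD}(\mathbb B_{r,\ell})\ge\frac{(\ell+1)^{r-1}}{2r}.$$

*Proof.* All attribute extents are half-spaces of size $|G|/2$. They form an antichain and hence are exactly the irreducible extents. A ladder contains at most two of them. Among the $r\ell+1$ levels of $\{0,\dots,\ell\}^r$ the middle one is largest [6], so there are at least $(\ell+1)^{r-1}/r$ admissible vectors. This bounds the ISD.

Listing every row forwards and backwards gives $2r$ lists as in Lemma 1.

Now let $S$ be independent. For each $x\in S$ there is an admissible $a$ with $A_a\cap S=\{x\}$ or with $A_a\cap S=S\setminus\{x\}$. In the first case $x$ is the first element of $S$ in its row, and in the second case it is the last. So $S$ meets each row at most twice.

Suppose that $S$ meets every row, and meets two rows twice. Let $x$ be the first element of $S$ in one of these two rows, and $y$ the second element in the other. There are admissible $a,a'$ with
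$$A_a\cap S=\{x\},\qquad A_{a'}\cap S=S\setminus\{y\}.$$
Every row contains an element of $S\setminus\{x,y\}$, and such an element lies in $A_{a'}\setminus A_a$. Hence $a_i<a'_i$ for all $i$, although both vectors have the same sum.

Therefore $S$ misses a row, and $|S|\le2r-2$, or it meets at most one row twice, and $|S|\le r+1$. ∎

### 3.2 Bounded order dimension

A half-space and its complement cannot use the same list. One of them must therefore make do with half of the lists.

**Proposition 2.** *Let $\mathbb K$ be measurable with $n$ objects and order dimension at most $d$, where $d\ge2$. Put $r=\lfloor d/2\rfloor$. Then*
$$\mathrm{ISD}(\mathbb K)\le\kappa_d\sum_{j=0}^{r-1}\binom nj,$$
*where $\kappa_d=\binom dr$ for odd $d$ and $\kappa_d=\frac12\binom dr$ for even $d$. In particular, the ISD is $1$ if $d=2$ and at most $3$ if $d=3$.*

*Proof.* Take $d$ lists as in Lemma 1 and extend each to contain all objects. Let $H$ be a half-space. Both $H$ and $G\setminus H$ are unions of prefixes, and each uses only lists whose first object it contains.

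So one of the two sets is a union of prefixes of lists indexed by an $r$-element set $I\subseteq[d]$. For even $d$ we can also require $1\in I$. Indeed, if each side contains the first objects of exactly $r$ lists, we take the side of list $1$. Otherwise one side uses fewer than $r$ lists, and we enlarge its index set. Thus $\kappa_d$ sets $I$ suffice for all half-spaces.

Fix $I$ and some $i\in I$. The half-spaces in question have the form $P\cup Q$, where $P$ is a prefix of list $i$ and $Q$ is a union of prefixes of the other $r-1$ lists. For fixed $Q$ they form a chain. One ladder covers the nontrivial ones among them and their complements.

It remains to count the sets $Q$. From each of the $r-1$ lists take the first object outside $Q$, if there is one, and let $N$ be the set of these objects. Then $|N|\le r-1$, and $Q$ is the union of the longest prefixes of these lists that avoid $N$. So $N$ determines $Q$. ∎

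**Theorem 1 (Scaling Dimension and Order Dimension).** *For $4\le d\le n$ and $r=\lfloor d/2\rfloor$,*
$$\Big(\frac{n}{6r}\Big)^{r-1}\le D_d(n)\le\Big(\frac{87\,n}{r}\Big)^{r-1}.$$

*Proof.* Put $\ell=2\lfloor n/(2r)\rfloor\ge2$. Then $r\ell\le n$ and $n/r<\ell+2\le\frac43(\ell+1)$. Since $2r\le4^{r-1}$, Proposition 1 gives $D_d(n)\ge(3n/(16r))^{r-1}$.

For the upper bound, apply Proposition 2 with
$$\kappa_d\le4^r\le16^{r-1},\qquad \sum_{j\le r-1}\binom nj\le\Big(\frac{en}{r-1}\Big)^{r-1}\le\Big(\frac{2en}r\Big)^{r-1},$$
and note that $32e<87$. ∎

### 3.3 Bounded breadth

If only the breadth is bounded by $b$, more than $b$ lists may be needed, and the preceding argument does not give the right exponent. We start instead from the following result, stated here for set systems. The **trace** of $H$ on $S$ is $H\cap S$.

**Lemma 2 (Atminas [2, Theorem 2.1]).** *For every $p$ there is a number $T$ with the following property. Let $\mathcal H$ be a family of subsets of a finite set $G$ such that $(G,\mathcal H,\in)$ has neither $([p],[p],=)$ nor $([p],[p],\ne)$ as an induced subcontext. Then there are partitions $G=G_1\cup\dots\cup G_T$ and $\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_T$, with empty classes allowed, such that the traces of each $\mathcal H_u$ on each $G_t$ form a chain.*

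The number $T$ is far larger than $p$. The next lemma keeps it out of the exponent. It finds two independent objects in each of $k+1$ classes.

**Lemma 3.** *Let $k\ge1$, let $G_1,\dots,G_{k+1}$ be disjoint sets of objects, and let $\mathcal F$ be a family of half-spaces whose traces on each $G_j$ form a chain. Put*
$$R=\{(|H\cap G_1|,\dots,|H\cap G_{k+1}|)\mid H\in\mathcal F\},$$
*and let $\lambda$ be the number of axis-parallel lines that meet $R$. If $|R|>2k\lambda$, then the breadth is at least $2k+2$.*

*Proof.* Let $R_0=R$. Obtain $R_{t+1}$ from $R_t$ by deleting simultaneously the first and the last point of $R_t$ on every axis-parallel line. Each round deletes at most $2\lambda$ points, so there is a point $c\in R_k$. From a point of $R_{t+1}$ one can move to a point of $R_t$ along any axis, in either direction.

Fix $i\in[k+1]$. Starting at $c$, make one decreasing move along each of the $k$ axes $j\ne i$. This ends at a point $p^i\in R$. Increasing moves lead likewise to a point $q^i\in R$. We have
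$$p^i_i=c_i=q^i_i,\qquad p^i_j<c_j<q^i_j\quad(j\ne i).$$
Let $P_i,Q_i\in\mathcal F$ be half-spaces with these vectors.

Since $k\ge1$, in the chain of traces on each $G_j$ the trace of size $c_j$ has a predecessor and a successor. Choose $x_j$ in this trace but not in its predecessor. Choose $y_j$ in the successor but not in the trace itself. For all $H\in\mathcal F$,
$$x_j\in H\iff|H\cap G_j|\ge c_j,\qquad y_j\in H\iff|H\cap G_j|>c_j.$$
For the set $S$ of these $2k+2$ objects it follows that
$$P_i\cap S=\{x_i\},\qquad Q_i\cap S=S\setminus\{y_i\}.$$
The extents $G\setminus P_i$ and $Q_i$ show that $S$ is independent. ∎

**Theorem 2 (Scaling Dimension and Breadth).** *For every $b\ge2$ there is a constant $c_b$ such that every context with $n$ objects and breadth at most $b$ has at most $c_b\,n^{\lfloor b/2\rfloor}$ half-spaces. For every fixed $b\ge3$,*
$$B_b(n)=\Theta\big(n^{\lfloor b/2\rfloor}\big).$$

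*Proof.* Put $k=\lfloor b/2\rfloor$, so that $2k+2>b$. Let $\mathcal H$ be the family of half-spaces. The context $(G,\mathcal H,\in)$ has no contranominal subcontext of size $b+1$. As $\mathcal H$ is closed under complementation, it has no nominal subcontext of that size either. Apply Lemma 2, where we may assume $T>k$, and fix a class $\mathcal H_u$.

A half-space $H\in\mathcal H_u$ is determined by the function $t\mapsto|H\cap G_t|$ on $[T]$. Call a restriction of this function to a $j$-element subset of $[T]$ a **$j$-face** of $H$. For a nonempty subfamily $\mathcal F\subseteq\mathcal H_u$, let $f_j$ be the number of different $j$-faces of its members.

Let $I\subseteq[T]$ have $k+1$ elements. The faces of $\mathcal F$ with domain $I$ form a set $R$ as in Lemma 3. The axis-parallel lines meeting $R$ correspond to the $k$-faces of $\mathcal F$ whose domain lies in $I$. Lemma 3 gives $|R|\le2k\lambda$, and summing over $I$ yields
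$$f_{k+1}\le2kT\,f_k.$$
Every $(k+1)$-face extends exactly $k+1$ of the $k$-faces. Hence some $k$-face $\psi$ of $\mathcal F$ is extended by at most $\Delta=2k(k+1)T$ of the $(k+1)$-faces. The members of $\mathcal F$ with face $\psi$ take at most $\Delta$ values at each remaining argument. So there are at most $\Delta^T$ such members.

Start with $\mathcal F=\mathcal H_u$, delete these members, and repeat until nothing is left. No face is chosen twice, and there are at most $\binom Tk(n+1)^k$ possible $k$-faces. Summing over the classes gives
$$|\mathcal H|\le T\,\Delta^T\binom Tk(n+1)^k.$$
This proves the first claim. It also bounds $B_b(n)$, because the ISD is at most the number of half-spaces.

For the lower bound take $\mathbb B_{r,\ell}$ with $r=k+1$ and $\ell=2\lfloor n/(2r)\rfloor$. By Proposition 1 its ISD is $\Omega(n^k)$. Its breadth is at most $\max\{2k,k+2\}$, which is at most $b$ for $b\ge3$. ∎

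## 4 Attainable dimensions

We now drop the restriction on the number of objects and determine exactly how far (1) can be improved.

**Theorem 3 (Attainable Triples).** *Let $d,w,s$ be positive integers. A measurable context with $\dim=d$, $\mathrm{OSD}=w$ and $\mathrm{ISD}=s$ exists if and only if*

1. *$2\le d\le w$ and $w/2\le s\le w$,*
2. *$s=1$ in case $d=2$, and*
3. *$s\le3$ in case $d=3$.*

The constructions are easier to describe through the complements of the irreducible extents. Two subsets of $G$ **cross** if they divide $G$ into four nonempty parts. Members of one ladder never cross.

**Definition 2 (Frame).** A family $\mathcal U$ of nonempty subsets of $G$ is a **frame of type $(w,s)$** if:

- (i) no member is a union of other members;
- (ii) the complement of each member is a union of members;
- (iii) for any two objects, some member contains exactly one of them;
- (iv) $\mathcal U$ is partitioned into $w$ chains whose largest members form an antichain;
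- (v) these chains are arranged in $s$ groups, each consisting of one chain or of two chains with disjoint largest members;
- (vi) $s=\lceil w/2\rceil$, or $\mathcal U$ has $s$ pairwise crossing members.

Consider the context $(G,\mathcal U,\notin)$ of a frame. By (i), its irreducible extents are the complements of the members. By (ii) it is measurable, and by (iv) its OSD is $w$.

If two chains have disjoint largest members, then the first chain and the complements of the second together form a chain. So each group lies in one ladder, and (v) and (vi) give $\mathrm{ISD}=s$.

By Lemma 1, the order dimension is the least number of lists for which all members are unions of prefixes. We call it the dimension of the frame. It can be raised without changing the type.

**Lemma 4.** *If a frame of type $(w,s)$ has dimension at most $d$, and $d\le w$, then some frame of type $(w,s)$ has dimension exactly $d$.*

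*Proof.* If the least members of all $w$ chains are singletons, their elements are independent, and the dimension is $w$.

Otherwise let $U_0$ be the least member of a chain, with $|U_0|\ge2$. Add a new object $z$. Put $U^*=U\cup\{z\}$ if $U\supseteq U_0$, and $U^*=U$ otherwise. The new family consists of all $U^*$ and of $\{z\}$, which we place at the bottom of the chain of $U_0$.

The map $U\mapsto U^*$ preserves inclusion, non-inclusion, disjointness and crossing. So (iv)–(vi) persist. Condition (i) follows by intersecting with $G$, and (iii) is clear.

For (ii), write $G\setminus U$ as a union of members $V$. If $z\in U^*$, then none of these $V$ contains $U_0$, and the sets $V^*=V$ make up the complement of $U^*$. If $z\notin U^*$, the sets $V^*$ and $\{z\}$ do so.

It remains to treat the complement of $\{z\}$. Given $g\in G$, choose $h\in U_0\setminus\{g\}$. By (ii) and (iii) some member $V$ contains $g$ but not $h$. Then $V^*=V$, so $G$ is a union of members of the new family.

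The old lists and the list $(z)$ show that the dimension grows by at most one. The number of chains that start with a singleton grows by one. Repeating the step, we arrive at dimension $w$, and so we pass through $d$. ∎

**Proposition 3.** *For $s\ge4$ and $s\le w\le2s$ there is a frame of type $(w,s)$ and dimension at most $4$.*

*Proof.* Put $\ell=s-2\ge2$ and $G=\{x_1,\dots,x_\ell,y_1,\dots,y_\ell,u,v\}$. Write $X_t=\{x_1,\dots,x_t\}$ and $Y_t=\{y_1,\dots,y_t\}$. We define $s$ sets, each as a union of two *parts*:
$$E_1=X_\ell\cup\{u\},\qquad E_2=Y_\ell\cup\{u\},\qquad E_{t+2}=X_t\cup Y_{\ell+1-t}\quad(t\in[\ell]).$$
Let $V_i=G\setminus E_i$ and $j=2s-w$. The family $\mathcal U$ consists of

- the sets $V_1,\dots,V_s$,
- the sets $E_i$ with $i>j$, and
- the two parts of each $E_i$ with $i\le j$.

The sets $E_i$ and $V_i$ are distinct and have size $\ell+1=|G|/2$. The parts are smaller.

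*(i)* The parts lie in three chains with disjoint unions, so no part is a union of other members. Any other member properly contains only parts. It therefore suffices to find in it an object that is not covered by the parts in $\mathcal U$ which it contains.

For $V_i$ take $v$. If $E_i\in\mathcal U$, then only parts of $E_1,\dots,E_{i-1}$ are present. For $E_1$ take $u$, and for $E_2$ take $y_1$. For $E_{t+2}$ with $t<\ell$ take $x_t$. For $E_{\ell+2}$ take $y_1$, which works because $Y_1\ne Y_\ell$.

*(ii) and (iii)* The complements of the $V_i$ and the $E_i$ are unions of members by construction. Moreover,
$$X_t=E_1\cap E_{t+2},\qquad Y_{\ell+1-t}=E_2\cap E_{t+2},\qquad\{u\}=E_1\cap E_2.$$
So the complement of every part is a union of two of the $V_i$. The sets on the left separate all objects, and hence so do the $V_i$.

*(iv)–(vi)* The $2s-j=w$ members of size $\ell+1$ are the largest members of the chains. Place the sets $X_t$ that are present below $V_2=X_\ell\cup\{v\}$, the sets $Y_t$ below $V_1=Y_\ell\cup\{v\}$, and $\{u\}$ below $V_3$. For $i>j$, group the chain of $V_i$ with that of $E_i$. The $V_i$ cross pairwise, since they are distinct sets of size $|G|/2$ with the common element $v$.

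Finally, every member is a union of prefixes of the four lists
$$(x_1,\dots,x_\ell,v),\quad(y_1,\dots,y_\ell,v),\quad(u,v,x_\ell,\dots,x_1),\quad(u,v,y_\ell,\dots,y_1).\qquad∎$$

*Proof of Theorem 3.* A nontrivial half-space is incomparable with its complement, so $d\ge2$. The other conditions are necessary by (1) and Proposition 2.

Conversely, let the conditions hold. If $s\ge4$, then $d\ge4$, and Proposition 3 and Lemma 4 give the context. If $s\le3$, then $(w,s)$ occurs in the table below. There $14$ stands for $\{1,4\}$, and brackets enclose the groups.

| $(w,s)$ | Frame | Lists |
|---|---|---|
| $(2,1)$ | $[1;\ 2]$ | $(1),(2)$ |
| $(3,2)$ | $[1;\ 2]\ \ [3]$ | $(1),(2),(3)$ |
| $(4,2)$ | $[12;\ 34]\ \ [14;\ 23]$ | $(1,4),(2,4),(3,4)$ |
| $(3,3)$ | $[1\subset14]\ \ [2\subset24]\ \ [3\subset34]$ | $(1,4),(2,4),(3,4)$ |
| $(4,3)$ | $[6\subset156]\ \ [23\subset123]\ \ [4\subset45\subset345;\ 126]$ | $(6,1,5),(2,3,1),(4,5,3)$ |
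| $(5,3)$ | $[1\subset14;\ 23]\ \ [2\subset24;\ 13]\ \ [34]$ | $(1,4),(2,4),(3,4)$ |
| $(6,3)$ | $[14;\ 23]\ \ [24;\ 13]\ \ [34;\ 12]$ | $(1,4),(2,4),(3,4)$ |

Conditions (i)–(v) are checked by inspection. Condition (vi) needs crossing members in two cases only. They are $14,24,34$ for type $(3,3)$ and $156,123,345$ for type $(4,3)$. Since $s\ge2$ forces $d\ge3$, the lists show that each frame has dimension at most $d$. Lemma 4 completes the proof. ∎

## 5 Small Case Study

Take the 24 hours of a day as objects and the 24 possible twelve-hour shifts as attributes. This context is $\mathbb B_{2,12}$, with its two rows bent into a circle. Its breadth is three. Every shift is irreducible and a ladder contains at most one complementary pair of shifts, so the ISD is twelve. The order dimension is four by Propositions 1 and 2. With minutes in place of hours, breadth and order dimension stay the same, while the ISD becomes 720.

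Frames also apply to the *drive concepts* data studied in [7]. Denote the objects by $C,A,M,R,F$ (conventional, all-wheel, mid-engine, rear-wheel, front-wheel). The complements of the six attribute extents of the standard context printed there form the frame
$$[\,C\subset CA;\ \ R\subset MR\,]\qquad[\,AM;\ \ F\,]$$
of type $(4,2)$. So the ISD is two, and the extents can be derived from this table:

| | $C$ | $A$ | $F$ | $M$ | $R$ |
|---|---|---|---|---|---|
| $m_1$ | 1 | 2 | 3 | 4 | 5 |
| $m_2$ | 2 | 3 | 1 | 3 | 2 |

This corrects the value three given in the arXiv version of [7]. The two dichotomic ladders used there merge into one.

## 6 Discussion and Future Work

Both upper bounds depend on complementation. Keep only the attributes $A_a$ of $\mathbb B_{d,\ell}$ and omit their complements. The resulting context has order dimension at most $d$ and OSD of order $n^{d-1}$.

Nor is it enough in Theorem 2 to exclude nominal and contranominal subcontexts together, which is the setting of Balogh, Keevash and Sudakov [3]. With $b$ rows and no condition on the sum, the $(\ell+1)^b$ sets $A_a$ contain neither pattern in size $b+1$.

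Two quantitative questions remain open. The constant $c_b$ in our proof is very large, because it comes from Lemma 2. Is the number of half-spaces at most $(Cn/b)^{\lfloor b/2\rfloor}$ for an absolute constant $C$ and all $2\le b\le n$? The leading constant of $D_d(n)$ is also unknown, already for $d=4$.

## 7 Conclusion

The inequalities (1) can be improved in order dimensions two and three, and every triple they allow in higher order dimension occurs. With $n$ objects, the worst case needs $\Theta(n^{\lfloor d/2\rfloor-1})$ interordinal columns at order dimension $d\ge4$, and $\Theta(n^{\lfloor b/2\rfloor})$ at breadth $b\ge3$. Balanced contexts are extremal for both parameters, up to constant factors.
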